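\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Lm}{L_{\max}}
\newcommand{\Lt}{L_{\gamma,\tau}}
\newcommand{\xs}{x_\star}
\newcommand{\Ch}{\widehat C}
\newcommand{\FEP}{\texttt{FedExProx}}
\newcommand{\FP}{\texttt{FedProx}}

\title{A Short Proof of the Power of Extrapolation\\ in Federated Learning}
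\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of \citet{li2024power} for {\FEP}, the extrapolated version of {\FP}, on smooth convex problems in the interpolation regime. The original proof bounds the suboptimality of an average of Moreau envelopes and then converts it into suboptimality of the objective. We show that this intermediate quantity is unnecessary. One inequality along a gradient ray, the sum of three instances of convexity and smoothness, controls both the length of the server step and the objective gap. The proof covers every local step size, minibatch size and extrapolation parameter allowed by the original theorem. It also replaces the factor $1+\gamma\Lm$ in the rate by $\max\{1,(1+\gamma\Lm)/2\}$, and the resulting constant is the best possible whenever $\gamma\Lm\ge1$.
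\end{abstract}

\section{Introduction}

In federated learning, $n$ clients hold loss functions $f_1,\dots,f_n:\R^d\to\R$, and a server coordinates them in solving
\begin{equation*}
  \min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}.
\end{equation*}
In each round of {\FP} \citep{li2020federated}, the participating clients take a proximal step of size $\gamma$ from the current model, and the server averages the results. {\FEP} \citep{li2024power} moves $\alpha$ times as far in the same direction. This device comes from parallel projection methods \citep{combettes1997,necoara2019}.

The main theorem of \citet[Theorem~1]{li2024power} concerns convex, $\Lm$-smooth losses with a common minimizer $\xs$, and $\tau$ clients per round. It identifies a constant $\Lt<1/\gamma$ such that, for $0<\alpha<2/(\gamma\Lt)$, a uniformly chosen point $\bar x_K$ among the first $K$ iterates satisfies
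\begin{equation}\label{eq:original}
  \E[f(\bar x_K)]-\inf f\le\frac{1+\gamma\Lm}{\alpha\gamma(2-\alpha\gamma\Lt)}\cdot\frac{\norm{x_0-\xs}^2}{K}.
\end{equation}
The right-hand side is smallest at $\alpha=1/(\gamma\Lt)>1$, so the guarantee favors extrapolation over averaging.

Their proof views the method as stochastic gradient descent (\texttt{SGD}) on the average $M^\gamma$ of the clients' Moreau envelopes. It shows that $M^\gamma$ and $f$ have the same minimizers and minimum, proves a rate for $M^\gamma-\inf M^\gamma$, and returns to $f$ through the comparison
\begin{equation}\label{eq:comparison}
  f(x)-\inf f\le(1+\gamma\Lm)\big(M^\gamma(x)-\inf M^\gamma\big),
\end{equation}
which is their Lemma~10.

Our proof omits these three stages. The squared distance to $\xs$ decreases in expectation by a multiple of $s=\inner{\nabla M^\gamma(x)}{x-\xs}$, and we bound $f(x)-\inf f$ by a multiple of $s$ directly. This requires no new tool. Cocoercivity, which is needed anyway to control the server step, can be proved by moving from a point $p$ to $p+t\nabla h(p)$ with $t=-1/\beta$, for a $\beta$-smooth function $h$. The same computation with $t=+\gamma$ undoes a proximal step and gives the bound on $f$.

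\subsection{Contributions}

\begin{itemize}
\item We prove \eqref{eq:original} at full strength from the definitions (Theorem~\ref{thm:main}). The complete argument is Appendix~\ref{app:main} together with two lemmas, each proved by one displayed computation in Appendix~\ref{app:lemmas}. We quote no result on Moreau envelopes, cocoercivity or \texttt{SGD}. Table~\ref{tab:proofs} compares the two proofs.
\item The shorter proof gives a smaller constant: $1+\gamma\Lm$ becomes $\kappa=\max\{1,(1+\gamma\Lm)/2\}$. For $\gamma\Lm\ge1$ this halves the bound, and no further improvement of the constant is possible for any $\tau$ or admissible $\alpha$ (Proposition~\ref{prop:tight}).
\item The strongly convex rate of \citet{li2024power} and their theorem on adaptive extrapolation follow in a few more lines, with the same improvement (Corollary~\ref{cor:strong} and Theorem~\ref{thm:adaptive}).
\end{itemize}

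\begin{table}[t]
\caption{Ingredients of the two proofs of \eqref{eq:original}. Numbers in the middle column refer to \citet{li2024power} and include results that their proof uses indirectly.}
\label{tab:proofs}
\centering\footnotesize
\medskip
\begin{tabular}{lll}
\toprule
Ingredient & \citet{li2024power} & This paper\\
\midrule
Gradient, convexity, smoothness of envelopes & Lemmas 1--4, 13; conjugate duality & Lemma~\ref{lem:envelope}\\
Cocoercivity & quoted (Fact 3) & Lemma~\ref{lem:ray}, $t=-1/\beta$\\
Minimizers and minimum of $M^\gamma$ & Lemmas 5, 6, 8, 9, 12 & only $\nabla M^\gamma_{f_i}(\xs)=0$ is used\\
Distance recursion and sampling identity & inside Theorem 3 & retained\\
Rate for $M^\gamma-\inf M^\gamma$ & Theorem 3 & not needed\\
Bound on $f-\inf f$ & Lemma 10 & Lemma~\ref{lem:ray}, $t=\gamma$\\
\midrule
Factor in the rate & $1+\gamma\Lm$ & $\max\{1,(1+\gamma\Lm)/2\}$\\
\bottomrule
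\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Analyses of {\FEP}.}
\citet{li2024inexact} allow inexact proximal steps in the strongly convex case. \citet{anyszka2024} obtain linear rates for quadratics and under a Polyak--\L ojasiewicz condition. In their Section~7.1 they single out \eqref{eq:comparison} as the source of looseness in the original analysis, and they avoid it by proving convergence in distance, which their additional assumptions permit. For the general convex statement \eqref{eq:original}, we know of no proof other than the original one.

\paragraph{Stochastic gradient descent.}
Expanding the squared distance to a solution and telescoping is the standard approach to \texttt{SGD}, and the second moment of a minibatch is computed as in \citet{gower2019}. From \citet{li2024power} we keep the use of cocoercivity of the envelope gradients, which yields the constant $\Lt$ and the full range of $\alpha$. The quantity $s$ appears in the proof of their Theorem~3 as a symmetrized Bregman divergence. The two arguments separate where they replace it by the smaller quantity $M^\gamma(x)-\inf M^\gamma$.

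\paragraph{Stochastic proximal point method.}
The closest precedent for a direct bound on $f$ is due to \citet[Lemma~5.2 and Theorem~5.3]{tovmasyan2025}. They treat one client per round without extrapolation ($\tau=\alpha=1$), under a more general smoothness condition. Like us, they bound a loss at the current iterate by expanding it around the proximal point.

\paragraph{Smooth convex inequalities.}
Cocoercivity goes back to \citet{baillon1977}. Lemma~\ref{lem:ray} amounts to the smoothness bound added to the interpolation inequality for smooth convex functions (\citealp[Theorem~2.1.5]{nesterov2018}; \citealp{taylor2017}). Its auxiliary point comes from the textbook proof of that inequality.

\paragraph{Moreau envelope.}
The properties in Lemma~\ref{lem:envelope} are classical, as is proving differentiability by a two-sided estimate; see \citet{moreau1965} and \citet[Chapter~6]{beck2017}. \citet[Lemma~3.1]{condat2026} derive the smoothness constant briefly from cocoercivity, taking convexity and differentiability as known. We claim no novelty for either lemma. Our contribution is the observation that they suffice, with Lemma~\ref{lem:ray} serving two purposes, and the sharp constant that results.

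\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $D_h(y,x)=h(y)-h(x)-\inner{\nabla h(x)}{y-x}$.

\begin{definition}[Convexity and smoothness]\label{def:smooth}
A differentiable function $h:\R^d\to\R$ is convex and $\beta$-smooth if
\begin{equation}\label{eq:def}
  0\le D_h(y,x)\le\frac\beta2\norm{y-x}^2\qquad\text{for all }x,y\in\R^d.
\end{equation}
The least such $\beta$ is its smoothness constant.
\end{definition}

\begin{definition}[Moreau envelope and proximity operator]
For such an $h$ and $\gamma>0$, let
\begin{equation*}
  M_h^\gamma(x):=\min_{z\in\R^d}\Big\{h(z)+\frac1{2\gamma}\norm{x-z}^2\Big\}.
\end{equation*}
The function in braces is continuous and strongly convex in $z$. Its unique minimizer is denoted by $\prox_{\gamma h}(x)$.
\end{definition}

The next two assumptions are Assumptions~1--4 of \citet{li2024power}, regrouped.

\begin{assumption}[Smooth convex losses]\label{asp:smooth}
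Each $f_i$ is differentiable, convex and $L_i$-smooth with $L_i>0$. We put $\Lm:=\max_iL_i$.
\end{assumption}

\begin{assumption}[Interpolation regime]\label{asp:interp}
The gradients $\nabla f_1,\dots,\nabla f_n$ vanish at a common point $\xs$.
\end{assumption}

Let $L_\gamma$ be the smoothness constant of $M^\gamma:=\frac1n\sum_iM^\gamma_{f_i}$, which exists by Lemma~\ref{lem:envelope}. For $\tau\in[n]$, define
\begin{equation*}
  \ell:=\frac{\Lm}{1+\gamma\Lm},\qquad
  \theta:=\frac{n-\tau}{\tau(n-1)}\in[0,1],\qquad
  \Lt:=\theta\ell+(1-\theta)L_\gamma,
\end{equation*}
with $\theta:=0$ if $n=1$. Since $1-\theta=\frac{n(\tau-1)}{\tau(n-1)}$ for $n\ge2$, this is the constant $\Lt$ of \citet{li2024power}.\footnote{Like theirs, our statement divides by $\Lt$ and so presumes $\Lt>0$. This fails only if $\nabla M^\gamma\equiv0$, in which case $f$ is constant by \eqref{eq:gap}.} The method is given in Algorithm~\ref{alg:main}.

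\begin{algorithm}[t]
\caption{{\FEP} with $\tau$-nice sampling \citep{li2024power}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in\R^d$, step size $\gamma>0$, minibatch size $\tau\in[n]$, extrapolation parameters $\alpha_k>0$
\FOR{$k=0,1,\dots,K-1$}
\STATE Draw a uniformly random $\tau$-element set $S_k\subseteq[n]$, independently of the past
\STATE $x_{k+1}=x_k+\alpha_k\big(\frac1\tau\sum_{i\in S_k}\prox_{\gamma f_i}(x_k)-x_k\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Constant extrapolation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asp:smooth} (Smooth convex losses) and~\ref{asp:interp} (Interpolation regime) hold. Fix $\gamma>0$, $\tau\in[n]$ and $0<\alpha<2/(\gamma\Lt)$, and set
\begin{equation*}
  \kappa:=\max\Big\{1,\frac{1+\gamma\Lm}{2}\Big\},\qquad
  \Ch:=\frac{\kappa}{\alpha\gamma(2-\alpha\gamma\Lt)}.
\end{equation*}
Run Algorithm~\ref{alg:main} for $K\ge1$ rounds with $\alpha_k=\alpha$, and draw $\bar x_K$ uniformly from $x_0,\dots,x_{K-1}$. Then
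\begin{equation}\label{eq:main}
  \E[f(\bar x_K)]-\inf f\le\Ch\cdot\frac{\norm{x_0-\xs}^2}{K}.
\end{equation}
As a function of $\alpha$, the constant $\Ch$ is minimized at $\alpha_{\gamma,\tau}:=1/(\gamma\Lt)>1$, where it equals $\kappa\Lt$.
\end{theorem}

Since $\kappa<1+\gamma\Lm$ and neither factor depends on $\alpha$, this contains every assertion of Theorem~1 of \citet{li2024power}.

The proof is in Appendix~\ref{app:main}. From a point $x$, the method moves to $x-\alpha\gamma g_S$, where $g_S$ is the minibatch average of the clients' gradients at their proximal points. With $s=\inner{\E[g_S]}{x-\xs}$, the two uses of Lemma~\ref{lem:ray} give
\begin{equation*}
  \E\norm{g_S}^2\le\Lt\,s\qquad\text{and}\qquad f(x)-\inf f\le\kappa\,s.
\end{equation*}
It then remains to expand $\norm{x-\alpha\gamma g_S-\xs}^2$ and sum over the rounds.

The same one-round estimate gives a linear rate under strong convexity.

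\begin{corollary}\label{cor:strong}
In the setting of Theorem~\ref{thm:main}, if $f$ is also $\mu$-strongly convex, then
\begin{equation*}
  \E\norm{x_K-\xs}^2\le\Big(1-\frac{\mu}{2\Ch}\Big)^K\norm{x_0-\xs}^2.
\end{equation*}
\end{corollary}

When $\gamma\Lm\ge1$, the one-round estimate is an equality on the separable quadratic of \citet[Example~1]{li2024power}.

\begin{proposition}[Tightness]\label{prop:tight}
Let $d=n$ and $f_i(x)=\frac{\Lm}2\inner{e_i}{x}^2$, where $e_1,\dots,e_n$ is the standard basis, and suppose that $\gamma\Lm\ge1$. For all $\tau$ and $\alpha$ as in Theorem~\ref{thm:main}, there is $\rho\in[0,1)$ such that
\begin{equation*}
  \E[f(\bar x_K)]-\inf f=(1-\rho^K)\,\Ch\cdot\frac{\norm{x_0-\xs}^2}{K}\qquad\text{for all }K\ge1.
\end{equation*}
Hence no constant smaller than $\Ch$ makes \eqref{eq:main} valid for all $K$.
\end{proposition}

\begin{remark}
Sharpening \eqref{eq:comparison} would not lead to $\Ch$, because \eqref{eq:comparison} is already an equality on this example. There $M^\gamma(x)-\inf M^\gamma=s/2$, so a factor of two is lost as soon as $s$ is replaced by the envelope gap. Skipping that replacement is what makes our proof both shorter and sharper.
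\end{remark}

\begin{remark}
{\FP} is the case $\alpha=1$. With $r=\gamma\Lt\in(0,1)$, its bound exceeds the bound at $\alpha_{\gamma,\tau}$ by the factor $1/(r(2-r))>1$, in both \eqref{eq:original} and \eqref{eq:main}. This factor is $4/3$ when $\tau=1$ and $\gamma\Lm=1$, so the lower bound of $4$ in Remark~5 of \citet{li2024power} does not hold in general. (The proof of their Lemma~14 has $1-r$ in place of $2-r$.) Their Theorem~1 is unaffected.
\end{remark}

\paragraph{Full participation case.}
For $\tau=n$ and $\alpha=\alpha_{\gamma,n}$, we get $\Ch=\kappa L_\gamma$. If $\gamma\le1/\Lm$, this is just $L_\gamma$.

\paragraph{Single client case.}
For $\tau=1<n$ and $\alpha=\alpha_{\gamma,1}$, we get $\Ch=\max\{\ell,\Lm/2\}$, whereas \eqref{eq:original} gives $\Lm$. For $\alpha=1$ we get $\Ch\le\kappa/\gamma\le1/\gamma+\Lm/2$. The last expression is the constant of \citet[Theorem~5.3]{tovmasyan2025} under ordinary smoothness.

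\section{Adaptive extrapolation}

Following \citet{horvath2022}, \citet{li2024power} also choose $\alpha_k$ by gradient diversity or by a Polyak rule:
\begin{equation*}
  \alpha_{k,G}:=\frac{\frac1n\sum_i\|\nabla M^\gamma_{f_i}(x_k)\|^2}{\norm{\nabla M^\gamma(x_k)}^2},\qquad
  \alpha_{k,S}:=\frac{\frac1n\sum_i\big(M^\gamma_{f_i}(x_k)-\inf M^\gamma_{f_i}\big)}{\gamma\norm{\nabla M^\gamma(x_k)}^2}.
\end{equation*}
We suppose that the denominators are nonzero, since otherwise $x_k$ already minimizes $f$ by \eqref{eq:gap}. The next result is their Theorem~2 with $\kappa$ in place of one factor $1+\gamma\Lm$.

\begin{theorem}\label{thm:adaptive}
Let Assumptions~\ref{asp:smooth} and~\ref{asp:interp} hold and let $\tau=n$. Choose either
\begin{itemize}
\item[(i)] $\alpha_k=\alpha_{k,G}$ and $c=\gamma\ell$, or
\item[(ii)] $\alpha_k=\alpha_{k,S}$ and $c=1$.
\end{itemize}
Draw $\bar x_K$ from $x_0,\dots,x_{K-1}$ with probabilities proportional to $\alpha_0,\dots,\alpha_{K-1}$. Then
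\begin{equation*}
  \E[f(\bar x_K)]-\inf f\le\frac{\kappa}{\gamma(2-c)}\cdot\frac{\norm{x_0-\xs}^2}{\sum_{k=0}^{K-1}\alpha_k}.
\end{equation*}
Moreover, $\alpha_{k,G}\ge1$ and $\alpha_{k,S}\ge1/(2\gamma L_\gamma)$.
\end{theorem}

\section{Conclusion}

\subsection{Limitations}
Like the theorem it reproves, our argument assumes convexity, interpolation and exact proximal steps. Proposition~\ref{prop:tight} concerns only the uniformly sampled iterate and the range $\gamma\Lm\ge1$. The mean of the iterates also satisfies \eqref{eq:main}, by Jensen's inequality, but we do not claim that the constant is sharp for it.

\subsection{Future work}
It remains to find the best constant when $\gamma\Lm<1$. Also, Lemma~\ref{lem:ray} holds at an arbitrary base point, so it may help in analyzing inexact proximal steps without strong convexity.

\appendix

\section{Technical lemmas}

In both lemmas, $h:\R^d\to\R$ is convex and $\beta$-smooth with $\beta>0$.

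\begin{lemma}[Ray inequality]\label{lem:ray}
Suppose that $\nabla h(\xs)=0$. Let $p\in\R^d$, $g=\nabla h(p)$ and $y=p+tg$ with $t\in\R$. Then
\begin{equation}\label{eq:ray}
  h(y)-h(\xs)\le\inner{g}{y-\xs}+\frac{\beta^2t^2-1}{2\beta}\norm g^2.
\end{equation}
In particular,
\begin{equation}\label{eq:coco}
  \norm g^2\le\beta\inner{g}{p-\xs}.
\end{equation}
\end{lemma}

\begin{lemma}[Moreau envelope]\label{lem:envelope}
The function $M_h^\gamma$ is differentiable, convex and $\frac{\beta}{1+\gamma\beta}$-smooth. If $p=\prox_{\gamma h}(x)$ and $g=\nabla h(p)$, then $x=p+\gamma g$ and $\nabla M_h^\gamma(x)=g$.
\end{lemma}

\section{Missing proofs of theorems and corollaries}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $x\in\R^d$, put
\begin{equation*}
  p_i=\prox_{\gamma f_i}(x),\qquad g_i=\nabla f_i(p_i),\qquad s_i=\inner{g_i}{x-\xs},
\end{equation*}
and let $\bar g$ and $s=\inner{\bar g}{x-\xs}$ be the averages of the $g_i$ and the $s_i$ over $[n]$.

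\paragraph{Step 1: Apply the ray inequality in both directions.}
Each $f_i$ is $\Lm$-smooth, so by Lemma~\ref{lem:envelope} its envelope is convex and $\ell$-smooth, with gradient $g_i$ at $x$. Averaging \eqref{eq:def} shows that $M^\gamma$ is convex and $L_\gamma\le\ell$. The gradients of the envelopes vanish at $\xs$, because $\xs$ minimizes $f_i$ and is therefore its own proximal point. Now \eqref{eq:coco}, applied at $x$ to $M^\gamma_{f_i}$ and to $M^\gamma$, gives
\begin{equation}\label{eq:norms}
  \norm{g_i}^2\le\ell s_i,\qquad\norm{\bar g}^2\le L_\gamma s.
\end{equation}
(If $L_\gamma=0$, let $\beta\downarrow0$ in \eqref{eq:coco}.) Since $x=p_i+\gamma g_i$, inequality \eqref{eq:ray} with $h=f_i$, $\beta=\Lm$, $p=p_i$ and $t=\gamma$ gives
\begin{equation}\label{eq:gap}
  f_i(x)-f_i(\xs)\le s_i+\frac{\gamma\Lm-1}{2}\cdot\frac{\norm{g_i}^2}{\ell}\le\kappa s_i,
\end{equation}
where the last step uses $0\le\norm{g_i}^2/\ell\le s_i$. Averaging, $f(x)-\inf f\le\kappa s$.

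\paragraph{Step 2: Average over the minibatch.}
Let $g_S=\frac1\tau\sum_{i\in S}g_i$ for a uniformly random $\tau$-element set $S$, so that $\E[g_S]=\bar g$. The coefficient of $\inner{g_i}{g_j}$ in $\E\norm{g_S}^2$ is $\Pr(i,j\in S)/\tau^2$. It equals $\frac{\tau-1}{\tau n(n-1)}=\frac{1-\theta}{n^2}$ if $i\ne j$, and $\frac1{\tau n}=\frac\theta n+\frac{1-\theta}{n^2}$ if $i=j$. Hence, by \eqref{eq:norms},
\begin{equation}\label{eq:moment}
  \E\norm{g_S}^2=\frac\theta n\sum_{i=1}^n\norm{g_i}^2+(1-\theta)\norm{\bar g}^2\le\Lt\,s.
\end{equation}

\paragraph{Step 3: Sum over the rounds.}
Let $\eta=\alpha\gamma$, so that $\eta(2-\eta\Lt)>0$. Given $x_k=x$, the next iterate is $x-\eta g_{S_k}$. By \eqref{eq:moment} and then \eqref{eq:gap},
\begin{align}
  \E\big[\norm{x_{k+1}-\xs}^2\,\big|\,x_k=x\big]
  &=\norm{x-\xs}^2-2\eta s+\eta^2\,\E\norm{g_S}^2\notag\\
  &\le\norm{x-\xs}^2-\eta(2-\eta\Lt)\,s\notag\\
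  &\le\norm{x-\xs}^2-\big(f(x)-\inf f\big)/\Ch.\label{eq:round}
\end{align}
Taking expectations and summing over $k<K$ gives $\sum_{k<K}(\E[f(x_k)]-\inf f)\le\Ch\norm{x_0-\xs}^2$, which is \eqref{eq:main}. Finally, $\eta(2-\eta\Lt)$ attains its maximum $1/\Lt$ at $\eta=1/\Lt$, and $\Lt\le\ell<1/\gamma$ shows that $\alpha_{\gamma,\tau}>1$. \qed

\subsection{Proof of Corollary~\ref{cor:strong}}

Since $f(x)-\inf f\ge\frac\mu2\norm{x-\xs}^2$, the right-hand side of \eqref{eq:round} is at most $(1-\mu/(2\Ch))\norm{x-\xs}^2$. Taking any $x\ne\xs$ shows that this factor is nonnegative. Take expectations and iterate. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}

Here $\xs=0$ and $g_i=\ell\inner{e_i}{x}e_i$. Thus $s_i=\ell\inner{e_i}{x}^2$, $\bar g=\ell x/n$ and $L_\gamma=\ell/n$. Also $f_i(x)=\frac{1+\gamma\Lm}{2}s_i=\kappa s_i$. So \eqref{eq:norms}--\eqref{eq:round} are all equalities, and
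\begin{equation*}
  \sum_{k<K}\E[f(x_k)]=\Ch\big(\norm{x_0}^2-\E\norm{x_K}^2\big).
\end{equation*}
As $s=L_\gamma\norm x^2$, the middle line of \eqref{eq:round} gives $\E\norm{x_K}^2=\rho^K\norm{x_0}^2$ with $\rho=1-\eta(2-\eta\Lt)L_\gamma$. We have $\rho\in[0,1)$ because $0<\eta(2-\eta\Lt)\le1/\Lt\le1/L_\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

Use the notation of Appendix~\ref{app:main} at $x=x_k$. Both rules satisfy $\alpha_k\gamma\norm{\bar g}^2\le cs$. In case (i), the left-hand side is $\frac\gamma n\sum_i\norm{g_i}^2$, which is at most $\gamma\ell s$ by \eqref{eq:norms}. In case (ii), it is $M^\gamma(x)-M^\gamma(\xs)$, because each envelope is convex with zero gradient at $\xs$; this is at most $s$ by convexity. Therefore, by \eqref{eq:gap},
\begin{equation*}
  \norm{x_k-\xs}^2-\norm{x_{k+1}-\xs}^2
  =\alpha_k\gamma\big(2s-\alpha_k\gamma\norm{\bar g}^2\big)
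  \ge\frac{\gamma(2-c)}{\kappa}\,\alpha_k\big(f(x_k)-\inf f\big).
\end{equation*}
Summing over $k<K$ and dividing by $\sum_k\alpha_k$ proves the rate. The bound $\alpha_{k,G}\ge1$ is Jensen's inequality. The bound on $\alpha_{k,S}$ follows from $M^\gamma(\xs)\le M^\gamma(x-\bar g/L_\gamma)\le M^\gamma(x)-\norm{\bar g}^2/(2L_\gamma)$. \qed

\section{Missing proofs of lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:ray}}

Put $z=\xs+g/\beta$. By \eqref{eq:def},
\begin{align*}
  h(y)-h(p)&\le\inner{g}{y-p}+\tfrac{\beta t^2}{2}\norm g^2&&\text{(smoothness at $p$)},\\
  h(p)-h(z)&\le\inner{g}{p-\xs}-\tfrac1\beta\norm g^2&&\text{(convexity at $p$)},\\
  h(z)-h(\xs)&\le\tfrac1{2\beta}\norm g^2&&\text{(smoothness at $\xs$)}.
\end{align*}
The sum is \eqref{eq:ray}. Its left-hand side is nonnegative, since $\xs$ minimizes $h$. For $t=-1/\beta$, its right-hand side is $\inner{g}{p-\xs}-\norm g^2/\beta$, which proves \eqref{eq:coco}. \qed

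\subsection{Proof of Lemma~\ref{lem:envelope}}

The first-order condition at the minimizer $p$ is $x=p+\gamma g$, so $M_h^\gamma(x)=h(p)+\frac\gamma2\norm g^2$. For $w\in\R^d$, substitute $z=p+u$ in the definition of $M_h^\gamma(x+w)$ and expand $\norm{x+w-z}^2=\norm{\gamma g+(w-u)}^2$. This gives
\begin{equation*}
  M_h^\gamma(x+w)-M_h^\gamma(x)-\inner gw=\min_{u\in\R^d}\Big\{D_h(p+u,p)+\frac1{2\gamma}\norm{w-u}^2\Big\}.
\end{equation*}
By \eqref{eq:def}, the right-hand side is nonnegative, and the choice $u=w/(1+\gamma\beta)$ bounds it by $\frac{\beta}{2(1+\gamma\beta)}\norm w^2$. Hence $M_h^\gamma$ is differentiable at $x$ with gradient $g$. Since $x$ and $w$ are arbitrary, $M_h^\gamma$ satisfies \eqref{eq:def} with constant $\beta/(1+\gamma\beta)$. \qed

\end{document}
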